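\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem*{notation}{Notation}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\wt}{\mathrm{wt}_R}
\newcommand{\tGV}{t_{\mathrm{GV}}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\Rsupp}{Rsupp}
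\DeclareMathOperator{\Bin}{Bin}

\title{Generalized rank weights and the decoding threshold\\ for random rank errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to $O(m^{3/4})$, how many uniformly random rank errors an arbitrary $\FF_{q^m}$-linear code of length $n\leq m$ corrects under nearest codeword decoding. First, we estimate the dimension of a random subspace subcode from the generalized rank weights. Then, we express the decoding threshold through the generalized rank weights of the punctured codes. Finally, we consider the polynomial codes attached to an irreducible polynomial of degree $n$ over $\FF_q$. All of them reach the capacity limit up to $o(m)$ when the least prime factor of $\gcd(m,n)$ tends to infinity, and this condition cannot be dropped.
\end{abstract}

\tableofcontents

\section{Introduction}

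One of the main reasons to compute weights and weight distributions is to learn how many errors a code corrects. For adversarial errors, the minimum distance gives the answer. For random errors, a code may do much better than its minimum distance suggests, and one looks for the \textit{threshold} at which nearest codeword decoding stops working.

For the Hamming metric, Tillich and Z\'emor \cite{TZ} proved that binary linear codes of large minimum distance have a sharp threshold. Their theorem does not locate it. Locating it for a given algebraic family is difficult: that Reed--Muller codes achieve capacity was shown in \cite{KKMPSU} for erasures and in \cite{AS} for errors.

For the rank metric, consider the channel which adds a uniformly random matrix of rank $t$ to an $m\times n$ matrix over $\FF_q$. Its capacity is $(m-t)(n-t)+O(1)$ symbols, see Montanari and Urbanke \cite{MU} and Silva, Kschischang and K\"otter \cite{SKK}. The capacity limit for an $[n,k]$ code over $\FF_{q^m}$ is therefore the Gilbert--Varshamov radius $\tGV$, the smaller root of
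\[(m-t)(n-t)=mk.\]
It is approached by codes designed for this channel \cite{MU,SKK} and by random ensembles \cite{TBD}. Gadouleau and Yan \cite{GY} estimated the error probability of bounded distance decoders, in particular for maximum rank distance (MRD) codes.

Generalized rank weights (GRW) were introduced for another purpose, namely to measure the information leaked to a wiretapper, see \cite{KMU,JP}. Recently, Molina \cite{Molina} obtained MacWilliams identities for their distribution and computed this distribution for MRD codes. The motivation given there is that weight distributions carry information on error correction. We show that generalized rank weights locate the threshold of \textbf{every} linear code, provided that they are taken on the punctured codes.

More precisely, let $\Cc$ be an $[n,k]$ code over $\FF_{q^m}$ with $1\leq k\leq n\leq m$. Let $\tau(\Cc)$ be the largest $t$ such that $\Cc$ can be punctured to an $[n-t,k]$ code $\Cc'$ whose generalized rank weights satisfy
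\[(m-t)\,M_r(\Cc')\geq mr\qquad\text{for } r=1,\dots,k.\]
We prove the following results, uniformly in $q$.
\begin{enumerate}
\item The failure probability of nearest codeword decoding passes from nearly $0$ to nearly $1$ at rank $\tau(\Cc)+O(m^{3/4})$ (Theorem \ref{thm:main}). This is informative when $n$ is large compared with $m^{3/4}$. Up to the same error, the threshold can be computed in randomized polynomial time, although the minimum rank distance problem is NP-complete \cite{Gaborit}.
\item Let $f\in\FF_q[X]$ be irreducible of degree $n$. If the least prime factor of $\gcd(m,n)$ tends to infinity, then every nonzero ideal $\Cc$ of $\FF_{q^m}[X]/(f)$ has $\tau(\Cc)=\tGV-o(m)$ (Theorem \ref{thm:poly}). For $n=m$ prime, this says that every code spanned by Frobenius monomials achieves capacity. The condition on $\gcd(m,n)$ cannot be dropped.
\end{enumerate}
These statements concern optimal decoding; we do not provide an efficient decoder. Table \ref{table} places them among the results known to us.

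\begin{table}[h]
\centering
\begin{tabular}{|c||c|}
\hline
 & \textsc{Random rank errors}\\ \hline
Capacity and dedicated constructions & See \cite{MU,SKK}\\ \hline
Random ensembles & See \cite{TBD}\\ \hline
Threshold of any $\FF_{q^m}$-linear code, $n\leq m$ & Theorem \ref{thm:main}\\ \hline
Polynomial codes, under the conditions of item 2 & Theorem \ref{thm:poly}\\ \hline
\end{tabular}
\caption{Results on the decoding threshold in the rank metric}
\label{table}
\end{table}

The step which brings in the generalized weights is Proposition \ref{prop:design}. Its closest relatives are the thresholds for local profiles of random linear codes due to Levi, Mosheiff and Shagrithaya \cite{LMS}, which were connected to subspace designs and tensor codes in \cite{BCDZ}. Those results are meant for a locality which is small compared with the block length. In our setting these two parameters are $n$ and $m$, and they may be equal. Other borrowed ideas are credited where they are used.

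Section \ref{Section2} contains the definitions. Section \ref{Section3} treats row and column erasures and estimates the dimension of random subspace subcodes. Section \ref{Section4} derives the formula for the threshold, and Section \ref{Section5} applies it to polynomial codes.

\section{Definitions}\label{Section2}

We write $\KK=\FF_q$ and $\LL=\FF_{q^m}$. The letter $\Cc$ denotes an $\LL$-subspace of $\LL^n$ of dimension $k$, where $1\leq k\leq n\leq m$. We identify $\LL^n$ with $\LL\otimes_\KK\KK^n$ and, after choosing a basis of $\LL$, with $\KK^{m\times n}$.

\begin{notation}
We set $\Delta=\lceil m^{3/4}\rceil$ and assume that $m$ exceeds a sufficiently large absolute constant. A quantity is \textit{negligible} if it is $O(m^{-c})$ for every $c$, uniformly in $q$, in the code and in all other parameters. Logarithms and entropies are in base $q$. We write $x^+=\max(x,0)$, and $\Bin(M,\theta)$ for a binomial random variable.
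\end{notation}

\subsection{Generalized rank weights and puncturing}

The rank support $\Rsupp(\cv)\subset\KK^n$ is the row space of the matrix $\cv$, and $\wt(\cv)$ is its dimension. For a subcode $\Dc$, the space $\Rsupp(\Dc)$ is the sum of the supports of its words, and $\wt(\Dc)$ is its dimension. The $r$-th generalized rank weight is (see \cite{JP,KMU})
\[M_r(\Cc)=\min_{\dim\Dc=r}\wt(\Dc)=\min\{\dim W\mid W\subset\KK^n,\ \dim_\LL(\Cc\cap W_\LL)\geq r\},\]
where $W_\LL$ is the $\LL$-span of $W$. In particular $M_0(\Cc)=0$. As in \cite{Molina}, $A^r_w(\Cc)$ is the number of subcodes of dimension $r$ and weight $w$.

\begin{definition}
For a subspace $R\subset\KK^n$ of dimension $t$, the \textit{punctured code} $\Cc/R$ is the image of $\Cc$ in $\LL\otimes(\KK^n/R)\simeq\LL^{n-t}$. The \textit{GRW radius} $\tau(\Cc)$ is the largest $t$ for which some $R$ of dimension $t$ satisfies
\begin{equation}\label{eq:tau}
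\dim\Cc/R=k\qquad\text{and}\qquad (m-t)M_r(\Cc/R)\geq mr\quad\text{for }1\leq r\leq k.
\end{equation}
\end{definition}

The value $t=0$ always qualifies. The case $r=k$ shows that $\tau(\Cc)\leq\tGV$.

\subsection{Errors and erasures}

\begin{definition}
A vector $\ev\in\LL^n$ is \textit{ambiguous} if $\wt(\ev+\cv)\leq\wt(\ev)$ for some nonzero $\cv\in\Cc$. For $0\leq t\leq n$, we denote by $P_\Cc(t)$ the proportion of ambiguous vectors among those of weight $t$.
\end{definition}

Thus $P_\Cc(t)$ is the probability that the transmitted word is not the unique nearest codeword. If $\ev$ is ambiguous and $\wt(\ev+\ev')=\wt(\ev)+\wt(\ev')$, then $\ev+\ev'$ is ambiguous. Hence $P_\Cc$ is nondecreasing.

For $\KK$-subspaces $F\subset\LL$ and $R\subset\KK^n$ of dimensions $a$ and $b$, set
\[T(F,R)=F\otimes\KK^n+\LL\otimes R,\qquad \dim_\KK T(F,R)=mn-(m-a)(n-b).\]
The condition $\Cc\cap T(F,R)=0$ means that $\Cc$ corrects the row and column erasures prescribed by $F$ and $R$, in the generalized sense of \cite{SKK08}.

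\subsection{Extension of scalars}

Let $\Omega\supset\LL$ be an algebraically closed field of infinite transcendence degree, and let $V=\Omega^n$. The Frobenius map $\sigma:x\mapsto x^q$ acts coordinatewise on $V$. A $\sigma$-stable subspace is defined over $\KK$, as its reduced echelon basis shows.

For $i\in\ZZ/m\ZZ$, let $C_i\subset V$ be the $\Omega$-span of $\sigma^i(\Cc)$. The conjugates of $\LL$ give an isomorphism $\LL\otimes_\KK\Omega\simeq\Omega^m$. If $(\epsilon_i)$ is the standard basis of $\Omega^m$, it identifies $\Cc\otimes_\KK\Omega$ with
\[\Cc_\Omega=\bigoplus_i\epsilon_i\otimes C_i\subset\Omega^m\otimes V.\]
We define $T(F,R)$ as before for subspaces $F\subset\Omega^m$ and $R\subset V$, and set
\[\kappa(a,b)=\min\{\dim_\Omega(\Cc_\Omega\cap T(F,R))\mid \dim F=a,\ \dim R=b\}.\]
This function is nondecreasing in both variables. It is also a lower bound for $\dim_\KK(\Cc\cap T(F,R))$ when $F$ and $R$ are $\KK$-subspaces of dimensions $a$ and $b$.

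Any vectors $y_i\in\Omega^s$, with $s\leq m$, define a map $\epsilon_i\mapsto y_i$ whose kernel $F$ has dimension at least $m-s$. Then $\Cc_\Omega\cap T(F,R)$ is the kernel of
\begin{equation}\label{eq:map}
\bigoplus_iC_i\longrightarrow\Omega^s\otimes V/R,\qquad (c_i)\longmapsto\sum_iy_i\otimes(c_i+R).
\end{equation}

\section{Erasures and the Generalized Rank Weight hierarchy}\label{Section3}

\begin{notation}
For an integer $0\leq s\leq m$ and a subspace $R\subset V$, we set
\[\Gamma_s(R)=\max_{R\subset W\subset V}\Big(\sum_i\dim(C_i\cap W)-s\dim W/R\Big),\qquad \Lambda(s)=\max_{0\leq r\leq k}\big(mr-sM_r(\Cc)\big).\]
Both numbers are nonnegative.
\end{notation}

\begin{lemma}\label{lem:Gamma}
The following hold.
\begin{enumerate}
\item If $F$ has codimension $s$, then $\dim(\Cc_\Omega\cap T(F,R))\geq\Gamma_s(R)$.
\item There is a smallest subspace $W_s(R)$ attaining $\Gamma_s(R)$. If $R\subset R'$, then $W_s(R)\subset W_s(R')$ and $\Gamma_s(R)\leq\Gamma_s(R')$.
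\item We have $\Gamma_s(0)=\Lambda(s)$. A subspace $R\subset\KK^n$ of dimension $t$ satisfies \eqref{eq:tau} if and only if $\Gamma_{m-t}(R\otimes\Omega)=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
The map \eqref{eq:map} sends $\bigoplus_i(C_i\cap W)$ into $\Omega^s\otimes W/R$. This gives item 1.

The function $\gamma(W)=\sum_i\dim(C_i\cap W)-s\dim W$ satisfies
\[\gamma(W)+\gamma(W')\leq\gamma(W\cap W')+\gamma(W+W').\]
If $W$ is a maximizer for $R$ and $W'$ is one for $R'\supset R$, then $\gamma(W+W')\leq\gamma(W')$, so $W\cap W'$ is a maximizer for $R$. This proves that $W_s(R)$ exists and is monotone. Replacing $W$ by $W+R'$ proves that $\Gamma_s$ is monotone.

If $R$ is defined over $\KK$, then so is $W_s(R)$, because $\sigma$ permutes the $C_i$. For $W\subset\KK^n$, each $C_i$ meets $W\otimes\Omega$ in dimension $\dim_\LL(\Cc\cap W_\LL)$. Item 3 now follows from the definition of $M_r$, the case $W=R$ giving the condition $\dim\Cc/R=k$.
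\end{proof}

We want to show that the lower bound of item 1 is almost attained. To this end, we add the spaces $C_i$ one at a time.

\begin{notation}
Let $\pi:E\to\overline E$ be a surjective linear map between finite-dimensional $\Omega$-spaces, and let $\mathbf D=(D_1,\dots,D_j)$ be a sequence of subspaces of $E$. For $u\geq0$, let $\varphi(\mathbf D,u)$ be the minimum, over $y_1,\dots,y_j\in\Omega^u$, of the dimension of the kernel of
\[\bigoplus_iD_i\to\Omega^u\otimes\overline E,\qquad(c_i)\mapsto\sum_iy_i\otimes\pi(c_i).\]
The minimum is attained on a nonempty Zariski open set. For $u<0$, set $\varphi(\mathbf D,u)=\varphi(\mathbf D,0)-u\dim\overline E$.
\end{notation}

\begin{lemma}\label{lem:walk}
To each pair $(\mathbf D,u)$ one can attach a subspace $\overline W\subset\overline E$ of dimension $\varphi(\mathbf D,u-1)-\varphi(\mathbf D,u)$ such that, for every subspace $D\subset E$,
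\[\varphi((\mathbf D,D),u)\leq\varphi(\mathbf D,u)+\dim(D\cap\pi^{-1}\overline W).\]
Moreover, let $D_1,\dots,D_M$ be random subspaces, and let $\theta\in[0,1]$ and $\gamma\geq0$. Assume that, for all $j<M$ and $u\in\ZZ$, the space $\overline W$ attached to $((D_1,\dots,D_j),u)$ satisfies
\[\EE\dim(D_{j+1}\cap\pi^{-1}\overline W)\leq\theta\,\EE\dim\overline W+\gamma.\]
Then $\EE\,\varphi((D_1,\dots,D_M),u)\leq\dim\overline E\cdot\EE(\Bin(M,\theta)-u)^++\gamma M$.
\end{lemma}
\begin{proof}
For $u\leq0$, take $\overline W=\overline E$. For $u\geq1$, fix a nonzero $y\in\Omega^u$. Choose vectors $y_i$ which attain $\varphi(\mathbf D,u)$ and whose classes modulo $y$ attain $\varphi(\mathbf D,u-1)$. Let $Y$ be the image of the corresponding map, and set $\overline W=\{v\mid y\otimes v\in Y\}$. Reducing modulo $y$ increases the dimension of the kernel by $\dim\overline W$. Adding $D$ with the vector $y$ increases it by $\dim(D\cap\pi^{-1}\overline W)$. This proves the first claim.

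Writing $\varphi_j(u)=\EE\,\varphi((D_1,\dots,D_j),u)$, we obtain
\[\varphi_{j+1}(u)\leq(1-\theta)\varphi_j(u)+\theta\varphi_j(u-1)+\gamma.\]
Since $\varphi_0(u)=(-u)^+\dim\overline E$, the second claim follows by induction.
\end{proof}

\begin{proposition}\label{prop:design}
Let $R\subset V$ have dimension $b$, and let $0\leq s\leq m-2\Delta$. Up to a negligible additive term,
\[\kappa(m-s-2\Delta,b)\leq\frac{m}{m-\Delta}\,\Gamma_s(R).\]
In particular, $\Gamma_s(R)=0$ implies $\kappa(m-s-2\Delta,b)=0$.
\end{proposition}
\begin{proof}
Order $\ZZ/m\ZZ$ uniformly at random, and cut it into $\lceil m/\Delta\rceil$ blocks of size at most $\Delta$. Given the first indices of a block, the next one is uniform among at least $m-\Delta$ indices. By definition of $\Gamma_s(R)$, Lemma \ref{lem:walk} applies to the spaces $C_i$ of each block, with
\[\pi:V\to V/R,\qquad\theta=\frac{s}{m-\Delta},\qquad\gamma=\frac{\Gamma_s(R)}{m-\Delta}.\]
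To a block of size $M$, assign $u=\lceil\theta M+m^{2/5}\rceil$. By Hoeffding's inequality, $\EE(\Bin(M,\theta)-u)^+\leq m\exp(-2m^{4/5}/\Delta)$, which is negligible. For some ordering, the kernels of the blocks therefore have total dimension at most $\gamma m$ plus a negligible term.

The sum of the integers $u$ is at most $\theta m+(m^{1/4}+1)(m^{2/5}+1)\leq s+2\Delta$. We may thus place the vectors $y_i$ of different blocks in independent subspaces of $\Omega^{s+2\Delta}$. The kernel of \eqref{eq:map} is then the direct sum of the kernels of the blocks.
\end{proof}

We must now return from $\Omega$ to $\KK$, which may have only two elements. We use the Schwartz--Zippel lemma with multiplicities \cite{DKSS}: if $P\in\Omega[X_1,\dots,X_N]$ is nonzero, its average order of vanishing on $\KK^N$ is at most $(\deg P)/q$.

Suppose that a matrix of linear forms has rank $\varrho$ at some point of $\Omega^N$. Then it has a nonzero minor of degree $\varrho$, which vanishes to order at least $\varrho-\varrho'$ wherever the rank is $\varrho'$. Consequently,
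\begin{equation}\label{eq:SZ}
\text{the average rank of the matrix on $\KK^N$ is at least }(1-1/q)\varrho\geq\varrho/2.
\end{equation}

\begin{proposition}\label{prop:descent}
Let $N\leq m$, let $E$ be an $\Omega$-space, and let $Z\subset\Omega^N\otimes E$ be a subspace of dimension at most $m^2$. Assume that $Z\cap(F_0\otimes E)=0$ for some $F_0\subset\Omega^N$ of dimension $a\geq\Delta$. Then $Z\cap(F\otimes_\KK E)=0$ for all but a negligible proportion of the subspaces $F\subset\KK^N$ of dimension $a-\Delta$.
\end{proposition}
\begin{proof}
A linear form on $\Omega^N$ induces a map $\Omega^N\otimes E\to E$, which we denote by the same letter. Let $\xi,\xi'$ be independent uniform linear forms with coefficients in $\KK$. For a subspace $Z'\subset Z$, set
\[\varrho_1=\EE\dim\xi(Z'),\qquad\varrho_2=\EE\dim\xi'(Z'\cap\ker\xi).\]
We claim that every linear form $\eta$ over $\Omega$ satisfies
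\begin{equation}\label{eq:key}
\dim\eta(Z')\leq\varrho_1+2(\varrho_1-\varrho_2).
\end{equation}
Indeed, $\xi(Z')\cap\xi'(Z')$ contains $\xi'(Z'\cap\ker(\xi+\xi'))$. This last space has expected dimension $\varrho_2$, since $\xi+\xi'$ and $\xi'$ are independent and uniform. Hence the map $Z'\to E/\xi(Z')$ induced by $\xi'$ has expected rank at most $\varrho_1-\varrho_2$. Applying \eqref{eq:SZ} for each $\xi$, we see that the map $Z'\to E/\xi(Z')$ induced by $\eta$ has expected rank at most $2(\varrho_1-\varrho_2)$. This proves \eqref{eq:key}.

Let $\eta_1,\dots,\eta_J$ be equations of $F_0$, with $J=N-a$. Let $\xi_1,\xi_2,\dots$ be independent uniform forms over $\KK$. Denote by $c(j,u)$ the expected dimension of the common kernel in $Z$ of $\eta_1,\dots,\eta_j,\xi_1,\dots,\xi_u$. Applying \eqref{eq:key} to this kernel and to $\eta_{j+1}$, we get
\[c(j+1,u)\geq-2c(j,u)+5c(j,u+1)-2c(j,u+2).\]
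Set $z=1+m^{-1/2}$ and $\Phi_j=\sum_{u\geq0}z^uc(j,u)$. The series converges because $c(j,u)\leq m^2q^{N-u}$. Multiplying the inequality by $z^{u+1}$ and summing gives
\[z\Phi_{j+1}\geq\lambda\Phi_j-5m^2,\qquad\text{where }\lambda=5-2z-2/z\in[1-2/m,1].\]
As $\Phi_J=0$, we find $\Phi_0\leq5m^3(z/\lambda)^J$. Hence $c(0,J+\Delta)\leq5m^3\lambda^{-m}z^{-\Delta}$, which is negligible. Finally, a random subspace of dimension $a-\Delta$ of the common kernel of $\xi_1,\dots,\xi_{J+\Delta}$ in $\KK^N$ is uniformly distributed.
\end{proof}

\begin{corollary}\label{cor:erasures}
Assume that $\Gamma_{m-t}(R_0)=0$ for some $R_0\subset V$ of dimension $t\geq3\Delta$. Then $\Cc\cap T(F,R)=0$ for all but a negligible proportion of the pairs of $\KK$-subspaces of dimensions $(t-3\Delta,t-\Delta)$. Moreover, $\tau(\Cc)\geq t-3\Delta$.
\end{corollary}
\begin{proof}
By Proposition \ref{prop:design}, we have $\Cc_\Omega\cap T(F_1,R_1)=0$ for a pair of dimensions $(t-2\Delta,t)$. In particular, $\Cc_\Omega$ embeds in $(\LL\otimes_\KK\Omega)\otimes V/R_1$. Proposition \ref{prop:descent}, in coordinates given by a $\KK$-basis of $\LL$, replaces $F_1$ by a random $F\subset\LL$. For each suitable $F$, the space $\Cc_\Omega$ embeds in $(\LL/F)\otimes_\KK V$, and a second application replaces $R_1$ by a random $R\subset\KK^n$. For the last claim, shrink $R$ to dimension $t-3\Delta$ and use items 1 and 3 of Lemma \ref{lem:Gamma}.
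\end{proof}

The case $R=0$ concerns the subspace subcodes $\Cc\cap F^n$, which were studied for Gabidulin codes in \cite{GL}. Their typical dimension is governed by the Legendre transform $\Lambda$ of the hierarchy.

\begin{theorem}\label{thm:subspace}
Let $\Cc$ be an $[n,k]$ code over $\FF_{q^m}$ with $n\leq m$ and $m$ sufficiently large, and let $5\Delta\leq s\leq m$. All but a negligible proportion of the $\KK$-subspaces $F\subset\LL$ of codimension $s$ satisfy
\[\Lambda(s)\leq\dim_\KK(\Cc\cap F^n)\leq\Lambda(s-5\Delta).\]
The lower bound holds for every $F$.
\end{theorem}
\begin{proof}
The lower bound is in Lemma \ref{lem:Gamma}. If $r$ attains $\Lambda(s-3\Delta)$, then $\Lambda(s-3\Delta)\leq mr\leq mM_r(\Cc)$, so that
\[\frac{m}{m-\Delta}\Lambda(s-3\Delta)\leq\Lambda(s-3\Delta)+2\Delta M_r(\Cc)\leq\Lambda(s-5\Delta).\]
Proposition \ref{prop:design} thus gives $F_0\subset\Omega^m$ of codimension $s-\Delta$ such that $\Cc_\Omega\cap(F_0\otimes V)$ has dimension at most the integer $\Lambda(s-5\Delta)$. Apply Proposition \ref{prop:descent} to a complement of this intersection in $\Cc_\Omega$.
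\end{proof}

We will also need to know that an obstruction created by puncturing grows quickly. Call $R\subset V$ \textit{generic} if it has a basis whose coordinates are algebraically independent over $\KK$. The group $\mathrm{Aut}(\Omega/\LL)$ fixes each $C_i$ and is transitive on the generic subspaces of dimension $t$. We may therefore write $\Gamma_s[t]$ for their common value $\Gamma_s(R)$. The minimum defining $\kappa$ is attained on an open set defined over $\LL$, hence at a pair with generic $R$. Consequently
\begin{equation}\label{eq:generic}
\kappa(m-s,t)\geq\Gamma_s[t].
\end{equation}
The exchange argument in the next proof is modelled on the stationarity lemmas of \AA dlandsvik \cite{Adl} and of Taveira Blomenhofer and Casarotti \cite{BC}.

\begin{lemma}\label{lem:growth}
Let $1\leq x\leq s\leq m$ and $t+2x\leq n$. If $\Gamma_s[t]>0$, then $\Lambda(s)>0$ or $\kappa(m-s+x,t+2x)\geq x^2$.
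\end{lemma}
\begin{proof}
For generic $R$ of dimension $j$, set $D_i(R)=C_i\cap W_s(R)$. Since $\sigma D_i(R)=D_{i+1}(\sigma R)$ and $\sigma R$ is generic, the dimension $r(j)$ of $D_i(R)$ depends only on $j$. It is nondecreasing by Lemma \ref{lem:Gamma}.

Suppose first that $r(t+x)\geq x$. Let $R$ be generic of dimension $t+x$, and write $r=r(t+x)$. As $\Gamma_s(R)\geq0$, we have $\dim W_s(R)/R\leq mr/s$. Therefore
\[\Gamma_{s-x}(R)\geq mr-(s-x)\frac{mr}{s}=\frac{xmr}{s}\geq x^2,\]
and we conclude by \eqref{eq:generic}.

Otherwise, $r(j)=r(j+1)=r$ for some $t\leq j<t+x$. Two generic $j$-spaces contained in a generic $(j+1)$-space then have the same spaces $D_i$. Given any two generic $j$-spaces, choose a third one whose basis is algebraically independent of both, and exchange basis vectors one at a time. This shows that $D_i=D_i(R)$ does not depend on the generic $j$-space $R$.

It follows that $W_0=\sum_iD_i$ is $\sigma$-stable, so its dimension $w$ is at least $M_r(\Cc)$. By minimality, $W_s(R)=R+W_0$. As $R$ is generic,
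\[0<\Gamma_s[j]=mr-s\min(w,n-j).\]
If $w\leq n-j$, then $\Lambda(s)>0$. If not, then $mk>s(n-j)$, and the choice $W=V$ gives $\Gamma_s[t+2x]>s(t+2x-j)\geq x^2$. We conclude again by \eqref{eq:generic}.
\end{proof}

\section{Formula for the decoding threshold}\label{Section4}

The space $T(F,R)$ is the tangent space to the matrices of rank $t$ at a matrix with column space $F$ and row space $R$. Terracini's lemma thus suggests comparing $t$ errors with $t$ erasures of each kind. Over a fixed finite field, we make this comparison by means of entropy.

\begin{notation}
Let $\alpha_l\in\LL$ and $u_l\in\KK^n$ be independent and uniform, and set $N_t=\sum_{l\leq t}\alpha_l\otimes u_l$. In $N_{t+a+b}$, reveal $\alpha_l$ for $a$ indices and $u_l$ for $b$ other indices, and call $S$ the revealed data. We set
\[h(t,a,b)=H(N_{t+a+b}+\Cc\mid S),\qquad h_0(t,a,b)=H(N_{t+a+b}\mid S),\]
where $N+\Cc$ is the coset of $N$, and
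\[\Ec(t)=H(N_t\mid N_t+\Cc)=h_0(t,0,0)-h(t,0,0).\]
Finally, $\ell(\ev)$ is the number of vectors of $\ev+\Cc$ having the same weight as $\ev$.
\end{notation}

Conditionally on having weight $t$, the vector $N_t$ is uniform. This event has probability at least $1/16$ for $t\leq n$, and its complement has negligible probability for $t\leq n-\Delta$. All the entropies above are at most $m^2$. So, for $t\leq n-\Delta$ and up to a negligible term,
\begin{equation}\label{eq:list}
\Ec(t)=\EE\log\ell(\ev),\qquad\ev\text{ uniform of weight }t.
\end{equation}

\begin{lemma}\label{lem:entropy}
The function $h$, and likewise $h_0$, satisfies
\begin{align}
h(t-1,a+1,b)+h(t,a,b+1)&\leq2h(t,a,b)\qquad(t\geq1),\label{eq:ent1}\\
h(t+1,a,b)+h(t,a,b)&\leq h(t,a+1,b)+h(t,a,b+1).\label{eq:ent2}
\end{align}
\end{lemma}
\begin{proof}
If $P$ and $Q$ are independent, every random variable $Y$ satisfies
\[H(Y)+H(Y\mid P,Q)\leq H(Y\mid P)+H(Y\mid Q).\]
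We apply this to the coset, conditionally on $S$. For \eqref{eq:ent2}, start from $(t+1,a,b)$ and let $P,Q$ be the two factors of a fully hidden term.

For \eqref{eq:ent1}, start from $(t,a,b+1)$. Number the terms so that $u_1$ is revealed and $\alpha_2\otimes u_2$ is fully hidden. Take $P=\alpha_1$ and $Q=\alpha_1+\alpha_2$. Revealing $P$ leads to $(t,a,b)$. So does revealing $Q$, because
\[\alpha_1\otimes u_1+\alpha_2\otimes u_2=Q\otimes u_1+\alpha_2\otimes(u_2-u_1).\]
Revealing both leads to $(t-1,a+1,b)$. The same proof applies to $h_0$.
\end{proof}

\begin{lemma}\label{lem:compare}
Let $t+2\Delta\leq n$.
\begin{enumerate}
\item If $\Cc\cap T(F,R)=0$ for all but a negligible proportion of the pairs of $\KK$-subspaces of dimensions $(t,t+\Delta)$, then $\Ec(t)\leq3$.
\item There is an integer $0\leq a<\Delta$ such that $\Ec(t+a)\geq\kappa(t,t)-m^2/\Delta-1$.
\end{enumerate}
\end{lemma}
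\begin{proof}
When no term is fully hidden, the noise is, given $S$, uniform in $T(F,R)$, where $F$ and $R$ are spanned by the revealed vectors. Hence
\[h_0(0,a,b)=\EE\dim T(F,R),\qquad h(0,a,b)=h_0(0,a,b)-\EE\dim(\Cc\cap T(F,R)).\]
Let $B$ be the number of tails before the $t$-th head in a sequence of fair coin tosses. Iterating \eqref{eq:ent1} for the bounded functions $h$ and $h_0$ gives
\[h(t,a,0)\geq\EE\,h(0,t+a,B),\qquad h_0(t,a,0)\geq\EE\,h_0(0,t+a,B).\]
We have $\EE B=t$, and $\Pr(B>t+j)\leq\exp(-j^2/(4t+2j))$ by Hoeffding's inequality. If $a\leq\Delta$ and $B\leq t+\Delta$, the revealed vectors of each kind are linearly independent except with negligible probability. Thus, up to a negligible term,
\begin{equation}\label{eq:h0}
\EE\,h_0(0,t+a,B)=mn-(m-t-a)(n-t).
\end{equation}

Under the assumption of item 1, it follows that $h(t,0,0)\geq t(m+n-t)-1$. There are at most $4q^{t(m+n-t)}$ matrices of rank at most $t$, so $h_0(t,0,0)\leq t(m+n-t)+2$. This proves item 1.

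For item 2, set $\delta(j,a,b)=h(j,a,b+1)-h(j,a,b)$. This is a conditional mutual information with one element of $\LL$, so it lies in $[0,m]$. Inequality \eqref{eq:ent2} reads
\[h(j+1,a,b)\leq h(j,a+1,b+1)+\delta(j,a,b)-\delta(j,a+1,b).\]
Averaged over $\Delta$ consecutive values of $a$, the last difference is at most $m/\Delta$. Applying this averaged inequality $t$ times, we find some $0\leq a<\Delta$ such that
\[h(t,a,0)\leq h(0,t+a,t)+\frac{tm}{\Delta}\leq mn-(m-t-a)(n-t)-\kappa(t,t)+\frac{m^2}{\Delta}.\]
For the second inequality, enlarge $F$ and $R$ to dimensions $t+a$ and $t$, which only enlarges the image of $T(F,R)$ modulo $\Cc$. Since conditioning reduces entropy, $\Ec(t+a)\geq h_0(t,a,0)-h(t,a,0)$. We conclude by \eqref{eq:h0}.
\end{proof}

The next two lemmas pass from entropy to failure probability. In both proofs we write $N_t=AU$ and $N_{t+\Delta}=AU+A'U'$. Here $A,U,A',U'$ are independent uniform matrices over $\KK$, of sizes $m\times t$, $t\times n$, $m\times\Delta$ and $\Delta\times n$.

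\begin{lemma}\label{lem:overlap}
If $t+2\Delta\leq n$, then $P_\Cc(t)\leq2\Ec(t+\Delta)/\Delta$ up to a negligible term.
\end{lemma}
\begin{proof}
Fix two distinct matrices $\ev^+$ and $\ev'$ of rank $t+\Delta$. We first show that
\begin{equation}\label{eq:overlap}
\Pr\big(\rk(\ev'-A'U')=t\ \big|\ N_{t+\Delta}=\ev^+\big)\leq2q^{-\Delta}.
\end{equation}
Under this conditioning, the columns of $(A\mid A')$ form a uniform basis of the column space of $\ev^+$. The event forces the columns of $A'$ into the column space of $\ev'$. If the two column spaces differ, it therefore has probability at most $q^{-\Delta}$. The same holds for rows.

Otherwise, we may choose bases of the common row and column spaces in which $\ev^+=I$ and $\ev'=Q\neq I$ is invertible. Given $A'$, the matrix $U'$ is then a uniform left inverse of $A'$. Since $\rk(Q-A'U')=t+\rk(I-U'Q^{-1}A')$, the event becomes $U'(Q^{-1}-I)A'=0$. The matrix $(Q^{-1}-I)A'$ vanishes with probability at most $q^{-\Delta}$. If it has a nonzero column $v$, then $U'v$ is nonzero when $v$ lies in the column space of $A'$, and is uniform in $\KK^\Delta$ otherwise. This proves \eqref{eq:overlap}.

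For each $\ev$ of weight $t$ with $\ell(\ev)>1$, fix a nonzero $\cv(\ev)\in\Cc$ with $\wt(\ev+\cv(\ev))=t$. Suppose that $N_t$ is such a vector. As $A'U'$ is independent of $N_t$, both $\ev^+=N_{t+\Delta}$ and $\ev'=\ev^++\cv(N_t)$ have weight $t+\Delta$, except with negligible probability. They satisfy $\rk(\ev'-A'U')=t$, and for given $\ev^+$ there are fewer than $\ell(\ev^+)$ possible $\ev'$. By \eqref{eq:overlap}, up to a negligible term,
\[\Pr(\ell(N_t)>1)\leq\Pr\big(\ell(N_{t+\Delta})>q^{\Delta/2}\big)+2q^{-\Delta/2}.\]
Markov's inequality and \eqref{eq:list} bound the right-hand side as required.

The remaining ambiguous vectors of weight $t$ lie in distinct cosets, each containing a vector of weight less than $t$. Their proportion is at most $16q^{-(m+n-2t+1)}$, which is negligible.
\end{proof}

\begin{lemma}\label{lem:sharp}
If $t+\Delta\leq n$, then $P_\Cc(t)\,(1-P_\Cc(t+\Delta))\leq2^{10}q^{-\Delta}$.
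\end{lemma}
\begin{proof}
Let $\Pi$ be the conditional expectation given $N_{t+\Delta}$, and let $\phi$ be a function of $(A,U)$. For $P\in\KK^{\Delta\times t}$, the substitution $(A,U')\mapsto(A+A'P,U'-PU)$ preserves both the measure and $N_{t+\Delta}$. Hence $\Pi\phi=\Pi\phi'$, where $\phi'$ is the average of $\phi(A+A'P,U)$ over $P$.

Expand $\phi$ in additive characters of $A$, indexed by $X\in\KK^{m\times t}$. The averaging keeps exactly the characters with $X^{\mathsf T}A'=0$. For $X\neq0$, this has probability at most $q^{-\Delta}$. By Parseval's identity, $\|\phi'-\EE_A\phi\|_2\leq q^{-\Delta/2}\|\phi\|_2$. The symmetric argument in $U$, applied to $\EE_A\phi$, yields
\[\|\Pi\phi-\EE\phi\|_2\leq2q^{-\Delta/2}\|\phi\|_2.\]
Let $\phi$ be the indicator that $N_t$ has weight $t$ and is ambiguous. Then $\EE\phi\geq P_\Cc(t)/16$. Moreover, $\Pi\phi=0$ whenever $N_{t+\Delta}$ has weight $t+\Delta$ and is not ambiguous. The probability $p$ of this event is at least $(1-P_\Cc(t+\Delta))/16$. The last display gives $p(\EE\phi)^2\leq4q^{-\Delta}\EE\phi$, and the result follows.
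\end{proof}

Combining these lemmas with Section \ref{Section3}, we can locate the threshold.

\begin{theorem}\label{thm:main}
There is an absolute constant $m_0$ with the following property. Let $q$ be a prime power, $m\geq m_0$ and $\Delta=\lceil m^{3/4}\rceil$. Every $[n,k]$ linear code $\Cc$ over $\FF_{q^m}$ with $1\leq k\leq n\leq m$ satisfies
\[\begin{array}{ll}
P_\Cc(t)\leq q^{-\Delta/2}&\text{if }\ 0\leq t\leq\tau(\Cc)-5\Delta,\\[1mm]
P_\Cc(t)\geq1-q^{-\Delta/2}\quad&\text{if }\ \tau(\Cc)+8\Delta\leq t\leq n.
\end{array}\]
\end{theorem}
\begin{proof}
Write $\tau=\tau(\Cc)$. By monotonicity, it suffices to treat the two endpoints.

Assume that $\tau\geq5\Delta$. By Lemma \ref{lem:Gamma} (3), Corollary \ref{cor:erasures} applies with $t=\tau$. Lemma \ref{lem:compare} (1) then gives $\Ec(\tau-3\Delta)\leq3$, and Lemma \ref{lem:overlap} gives $P_\Cc(\tau-4\Delta)\leq1/2$. By Lemma \ref{lem:sharp},
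\[P_\Cc(\tau-5\Delta)\leq2^{11}q^{-\Delta}\leq q^{-\Delta/2}.\]

Now assume that $\tau+8\Delta\leq n$, and set $t=\tau+4\Delta$. The last claim of Corollary \ref{cor:erasures} forces $\Gamma_{m-t}[t]>0$. We apply Lemma \ref{lem:growth} with $s=m-t$ and $x=\Delta$.

Suppose that $\Lambda(m-t)>0$. By Lemma \ref{lem:Gamma}, we have $\Cc\cap F^n\neq0$ for every $F$ of dimension $t$. Taking for $F$ the span of the coordinates of the error, we see that $P_\Cc(t)=1$.

Otherwise, $\kappa(\tau+6\Delta,\tau+6\Delta)\geq\Delta^2\geq m^{3/2}$. Since $m^2/\Delta\leq m^{5/4}$, Lemma \ref{lem:compare} (2) gives some $t'<\tau+7\Delta$ with $\Ec(t')\geq m^{3/2}/2$. The quantity $\log\ell(\ev)$ is at most $m^2$, and vanishes unless $\ev$ is ambiguous. So \eqref{eq:list} yields $P_\Cc(\tau+7\Delta)\geq P_\Cc(t')\geq m^{-1/2}/4$. By Lemma \ref{lem:sharp},
\[1-P_\Cc(\tau+8\Delta)\leq2^{12}m^{1/2}q^{-\Delta}\leq q^{-\Delta/2}.\qedhere\]
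\end{proof}

\begin{remark}
The threshold can be estimated by Gaussian elimination. Choose independent uniform complete flags $(F_j)$ in $\LL$ and $(R_j)$ in $\KK^n$, and let $t$ be the largest index such that $\Cc\cap T(F_t,R_t)=0$. Then $t\leq\tau(\Cc)$ by Lemma \ref{lem:Gamma}. By Corollary \ref{cor:erasures}, we have $t\geq\tau(\Cc)-3\Delta$ except with negligible probability.
\end{remark}

The GRW distribution gives a sufficient condition for decoding. By the MacWilliams identities of \cite{Molina}, the distribution of the dual code may also be used to supply the numbers $A^r_w(\Cc)$.

\begin{corollary}
Let $0\leq t<n$. Then $\tau(\Cc)\geq t$ as soon as
\[\sum_{r=1}^k\sum_{w=r}^nA^r_w(\Cc)\sum_{\substack{0\leq j\leq\min(w,t)\\(m-t)(w-j)<mr}}q^{(w-j)(t-j)}\begin{bmatrix}w\\j\end{bmatrix}_q\begin{bmatrix}n-w\\t-j\end{bmatrix}_q<\begin{bmatrix}n\\t\end{bmatrix}_q.\]
\end{corollary}
\begin{proof}
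The innermost term counts the $t$-dimensional subspaces meeting a given $w$-dimensional subspace in dimension $j$. So some $R$ of dimension $t$ satisfies $(m-t)\dim\big((\Rsupp(\Dc)+R)/R\big)\geq m\dim\Dc$ for all subcodes $\Dc$. This is \eqref{eq:tau}.
\end{proof}

\begin{example}
If $\Cc$ is MRD and $t\leq n-k$, then $\Cc/R$ is MRD, so $M_r(\Cc/R)=n-t-k+r$. The most restrictive condition in \eqref{eq:tau} is the one for $r=k$. Hence $\tau(\Cc)=\lfloor\tGV\rfloor$.
\end{example}

\begin{example}
The hierarchy of $\Cc$ itself does not determine the threshold. Let $n=m=2k$ with $k$ even, let $\alpha\in\LL\setminus\KK$, and set $\Cc=\{(v,\alpha v)\mid v\in\LL^k\}$. Since $\Cc\cap\sigma\Cc=0$, we have $M_r(\Cc)\geq2r$, and coordinate subcodes give equality. Here $\tGV=(1-1/\sqrt2)m$.

Suppose that $\alpha\in\FF_{q^2}$. The codewords over $\FF_{q^2}$ have the form $u+\alpha u'$ with $u,u'\in\KK^n$, and every $u$ occurs exactly once. Puncturing along any $R\neq0$ thus sends a nonzero codeword to a word of weight at most $1$. Hence $\tau(\Cc)=0$.

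Suppose that $\alpha\notin\FF_{q^2}$. With $t=m/4$, we can puncture $\Cc$ to a direct sum of copies of the code spanned by $(1,\alpha,0)$ and $(0,1,\alpha)$. That code has hierarchy $(2,3)$, so the sum has $M_r\geq3r/2$ and \eqref{eq:tau} holds. For $t>m/4$, consider the two coordinate maps $\KK^k\to\KK^n/R$. As $n-t<3k/2$, this pencil has an indecomposable summand $\KK^r\to\KK^w$ with $w<3r/2$. Kronecker's classification gives $w\leq r+1$, hence $w\leq4r/3$, and the corresponding subcode violates \eqref{eq:tau}. Hence $\tau(\Cc)=m/4$.
\end{example}

\section{On the decoding threshold of polynomial codes}\label{Section5}

Let $f\in\KK[X]$ be irreducible of degree $n$, and identify $\LL^n$ with $\LL[X]/(f)$. In this section, $\Cc$ is a nonzero ideal of this ring, that is, a polynomial code in the sense of Ducoat and Oggier \cite{DO}. For $n=m$, these codes are, up to equivalence, the $\LL$-spans of sets of monomials $x^{q^i}$. Their MRD property was studied in \cite{CMPZ}.

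\begin{notation}
We set $d=\gcd(m,n)$, $G=\ZZ/d\ZZ$ and $\rho=k/n$. The primitive idempotents $v_j$, $j\in\ZZ/n\ZZ$, form a basis of $V=\Omega[X]/(f)$, numbered so that $\sigma v_j=v_{j+1}$. The ideal $C_0$ is spanned by some of them and is stable under $\sigma^m$. So there is a subset $I\subset G$ of density $\rho$ such that
\[C_i=\mathrm{Span}_\Omega\{v_j\mid (j-i)\bmod d\in I\}.\]
Means, norms, inner products and Fourier coefficients on $G$ refer to the uniform probability measure. The mean of a function $a$ is denoted by $\mu(a)$.
\end{notation}

We will apply Lemma \ref{lem:walk} to random $N\times N$ blocks of the pattern $\{(i,j)\mid j-i\in I\}$, with $N$ bounded. The following lemma verifies its hypothesis. The proof combines Bohr set smoothing, as in \cite{Green}, with the uncrossing of an extremal object and its translates, as in Hamidoune's isoperimetric method \cite{Ham}.

\begin{lemma}\label{lem:atom}
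Let $0<\eta<1$, and let $N$ be an integer with $\sqrt N+1\leq\eta N$. There is $p=p(\eta,N)$ such that the following holds when $d$ has no prime factor smaller than $p$.

Let $\rho\leq\beta\leq1$ and $b=\lfloor\beta N\rfloor$. Let $z_1,\dots,z_N\in\Omega^b$ be vectors, any $b$ of which are linearly independent. For $0\leq j\leq N$, let $g,g_1,\dots,g_j,h_1,\dots,h_N$ be independent and uniform in $G$, and let $A$ be the $j\times N$ matrix $(1_I(h_l-g_i))$. Let $W_A\subset\Omega^b$ be a subspace depending only on $A$. For $B\subset\{1,\dots,N\}$, denote by $\mathrm{null}_A(B)$ the dimension of the space of linear relations among $(z_l)_{l\in B}$ modulo $W_A$. Then
\[\EE\,\mathrm{null}_A(\{l\mid h_l-g\in I\})\leq\frac\rho\beta\,\EE\dim W_A+4\eta N.\]
\end{lemma}
\begin{proof}
Set $\omega=\EE\dim W_A/N\leq\beta$. Let $U_1,\dots,U_N$ be uniform in $[0,1]$, independent of each other and of the other variables. For $a:G\to[0,1]$, set
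\[B_a=\{l\mid U_l\leq a(h_l)\},\qquad\nu(a)=\frac1N\EE\,\mathrm{null}_A(B_a).\]
Translating all the $g_i$ and $h_l$ by the same element does not change $A$. Hence $\nu$ is invariant under translations, and we must prove that $\nu(1_I)\leq\rho\omega/\beta+4\eta$.

\medskip\noindent\textit{Step 1: properties of $\nu$.} We have:
\begin{enumerate}
\item[(a)] $\nu(a)+\nu(a')\leq\nu(\min(a,a'))+\nu(\max(a,a'))$;
\item[(b)] $\nu(a)\leq\omega+\eta$ if $\mu(a)\leq\beta$;
\item[(c)] $\nu(c)\leq(c/\beta)(\omega+\eta)$ for every constant $c\in[0,\beta]$;
\item[(d)] $|\nu(a)-\nu(a')|\leq\|a-a'\|_1$;
\item[(e)] $|\nu(a)-\nu(a')|\leq N2^N\max_\chi|\widehat a(\chi)-\widehat{a'}(\chi)|$.
\end{enumerate}
Item (a) is the submodularity of the rank. Item (d) holds because adding one vector changes the nullity by at most one. For (b), note that $\mathrm{null}_A(B)\leq\dim W_A+(|B|-b)^+$. The variable $|B_a|$ is binomial with mean at most $\beta N$, so $\EE(|B_a|-b)^+\leq\sqrt N+1$.

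For (c), the nullity of $B$ counts the $l\in B$ for which $z_l$ depends, modulo $W_A$, on the earlier vectors of $B$. An index with this property for $B_c$ also has it for $B_\beta$. Given $A$ and $B_\beta$, each element of $B_\beta$ belongs to $B_c$ with probability $c/\beta$. So $\nu(c)\leq(c/\beta)\nu(\beta)$, and we apply (b).

For (e), fix $g_1,\dots,g_j$. The $2^j$ possible columns of $A$ partition $G$ into cells $Q$, some possibly empty. The $N$ pairs formed by a column of $A$ and the indicator of $l\in B_a$ are independent. Replacing $a$ by $a'$ changes the law of each pair by $\sum_Q|\langle a-a',1_Q\rangle|$ in total variation. It remains to average over the $g_i$. Translating all of them by a uniform $x\in G$ preserves their law and translates each cell, and Parseval's identity gives
\[\EE_x|\langle a-a',1_{Q+x}\rangle|^2=\sum_\chi|\widehat a(\chi)-\widehat{a'}(\chi)|^2\,|\widehat{1_Q}(\chi)|^2\leq\max_\chi|\widehat a(\chi)-\widehat{a'}(\chi)|^2.\]
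This proves (e).

\medskip\noindent\textit{Step 2: a smooth, almost extremal function.} Let $a_0$ maximize
\[\psi(a)=\nu(a)-\frac\omega\beta\,\mu(a)+\eta\,\mu(a)^2\]
on the compact set of functions $a:G\to[0,1]$ with $\mu(a)\leq\beta$. It suffices to show that $\psi(a_0)\leq4\eta$.

For a set $\Sigma$ of characters, the Bohr set $\mathcal B(\Sigma,\delta)=\{x\mid|\chi(x)-1|\leq\delta\text{ for all }\chi\in\Sigma\}$ has density at least $\lceil2\pi/\delta\rceil^{-|\Sigma|}$, by the pigeonhole principle. Take $\delta=\eta^3/(8N2^N)$ and $\Sigma=\{\chi\mid|\widehat{a_0}(\chi)|\geq\delta\}$, so that $|\Sigma|\leq\delta^{-2}$. Then $\mathcal B=\mathcal B(\Sigma,\delta)$ has density at least some $c_1=c_1(\eta,N)>0$.

Let $a$ be the average of the translates of $a_0$ by the elements of $\mathcal B$. Then $\mu(a)=\mu(a_0)$ and $\widehat a=\widehat{a_0}\,\zeta$, where $\zeta(\chi)$ is the average of $\overline\chi$ on $\mathcal B$. Thus $|\widehat a-\widehat{a_0}|\leq2\delta$ everywhere, and (e) gives
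\begin{equation}\label{eq:almost}
\psi(a)\geq\psi(a_0)-\eta^3/4.
\end{equation}
By Parseval's identity, $\Sigma'=\{\chi\mid|\zeta(\chi)|\geq\eta/4\}$ has at most $16/(\eta^2c_1)$ elements. If $x\in\mathcal B(\Sigma',\eta/2)$, then $|\zeta(\chi)|\,|\chi(x)-1|\leq\eta/2$ for every $\chi$. The translate $a_x$ then satisfies $\|a-a_x\|_2\leq\eta/2$. Hence the set
\[G_0=\{x\in G\mid\|a-a_x\|_1\leq\eta\}\]
has density at least some $c_2=c_2(\eta,N)>0$. We choose $p>1/c_2$.

\medskip\noindent\textit{Step 3: we show that $\psi(a)\leq3\eta$.} By \eqref{eq:almost}, this will finish the proof. If $\mu(a)\geq\beta-\eta$, it follows from (b). Assume then that $\mu(a)<\beta-\eta$.

Let $x,x'\in G_0$, and set $a'=a_{x+x'}$ and $D=\frac12\|a-a'\|_1\leq\eta$. The functions $\min(a,a')$ and $\max(a,a')$ have means $\mu(a)-D$ and $\mu(a)+D\leq\beta$. By (a) and the invariance of $\psi$,
\[2\psi(a_0)\geq\psi(\min(a,a'))+\psi(\max(a,a'))\geq2\psi(a)+2\eta D^2.\]
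With \eqref{eq:almost}, this gives $D\leq\eta/2$, that is, $x+x'\in G_0$. So $G_0$ is a subgroup of index less than $p$, and therefore $G_0=G$. Averaging over all translations yields $\|a-\mu(a)\|_1\leq\eta$. Now (c) and (d) give $\psi(a)\leq3\eta$.
\end{proof}

\begin{proposition}\label{prop:small}
For every $0<\eta<1$ there is $p=p(\eta)$ such that, if $d>1$ has no prime factor smaller than $p$, then $t=\lfloor\tGV\rfloor$ satisfies $\kappa(t,t)\leq7\eta m^2$.
\end{proposition}
\begin{proof}
Fix $N$ as in Lemma \ref{lem:atom}. Since $m\geq n\geq d\geq p$, we may assume that $n\geq2N^2/\eta$. Set $\alpha=1-t/m$ and $\beta=1-t/n$, so that $\rho\leq\alpha\beta$. Let $u=\lfloor\alpha N\rfloor$, and choose $b$ and $z_1,\dots,z_N$ as in the lemma. Let $\pi:\Omega^N\to\Omega^b$ send the standard basis to the $z_l$. Choose $y_1,\dots,y_N\in\Omega^u$ attaining $\varphi(\mathbf D,u)$ for each of the finitely many sequences $\mathbf D$ of $N$ coordinate subspaces of $\Omega^N$.

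Order the indices $i\in\ZZ/m\ZZ$ at random and cut them into $\lfloor m/N\rfloor$ blocks of size $N$, with fewer than $N$ indices left over. Give each block its own copy of $\Omega^u$, and send its vectors $\epsilon_i$ to $y_1,\dots,y_N$ in that copy. Independently, do the same for the $v_j$, using $z_1,\dots,z_N$. Send the leftover basis vectors to zero. The two resulting maps have ranks at most $m-t$ and $n-t$, so their kernels $F$ and $R$ have dimension at least $t$.

The space $\Cc_\Omega$ has a basis made of tensors $\epsilon_i\otimes v_j$. Hence $\Cc_\Omega\cap T(F,R)$ is the direct sum of one kernel for each pair of blocks and of a leftover space of dimension at most $2Nm\leq\eta m^2$.

For a given pair of blocks, the residues modulo $d$ of the $2N$ indices are within total variation distance $2N^2/n\leq\eta$ of independent uniform elements $g_i,h_l$ of $G$. For such elements, let $D_i\subset\Omega^N$ be the coordinate subspace indexed by $\{l\mid h_l-g_i\in I\}$. By Lemma \ref{lem:atom}, the hypothesis of Lemma \ref{lem:walk} holds with $\theta=\rho/\beta\leq\alpha$ and $\gamma=4\eta N$. The kernel attached to the pair of blocks therefore has expected dimension at most
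\[N\,\EE(\Bin(N,\theta)-u)^++4\eta N^2+\eta N^2\leq N(\sqrt N+1)+5\eta N^2\leq6\eta N^2.\]
There are at most $m^2/N^2$ pairs of blocks, and the result follows.
\end{proof}

Lemma \ref{lem:growth} now allows us to remove this small kernel entirely.

\begin{theorem}\label{thm:poly}
For every $\varepsilon>0$ there is an integer $p$ with the following property. Let $q$ be a prime power, let $n\leq m$, and assume that $\gcd(m,n)>1$ has no prime factor smaller than $p$. Let $f\in\FF_q[X]$ be irreducible of degree $n$. Then every nonzero ideal $\Cc$ of $\FF_{q^m}[X]/(f)$ satisfies
\[\tGV-\varepsilon m\leq\tau(\Cc)\leq\tGV,\]
and $P_\Cc(t)\leq q^{-\Delta/2}$ for all $0\leq t\leq\tGV-2\varepsilon m$.
\end{theorem}
\begin{proof}
As $m\geq p$, we may assume that $m$ is large in terms of $\varepsilon$. We may also assume that $\tGV>\varepsilon m$. Set
\[t=\lfloor\tGV\rfloor,\qquad x=\lfloor\varepsilon m/4\rfloor,\qquad t_0=t-2x,\qquad s=m-t_0.\]
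Proposition \ref{prop:small}, with $\eta=\varepsilon^2/200$, gives $\kappa(t_0+x,t_0+2x)\leq\kappa(t,t)<x^2$.

Each $v_j$ lies in exactly $\rho m$ of the spaces $C_i$, and $\rho m\leq m-t\leq s$. Choose vectors $y_i\in\Omega^s$, any $s$ of which are independent. For $R=0$, the map \eqref{eq:map} is then injective, as one sees on each coordinate $v_j$ separately. So $\Lambda(s)=0$ by Lemma \ref{lem:Gamma}.

Both alternatives of Lemma \ref{lem:growth} are excluded, hence $\Gamma_s[t_0]=0$. Corollary \ref{cor:erasures} gives $\tau(\Cc)\geq t_0-3\Delta\geq\tGV-\varepsilon m$. The last claim follows from Theorem \ref{thm:main}.
\end{proof}

\begin{example}
Let $n=m$ be prime, and let $\Cc$ be the $\LL$-span of any $k$ of the maps $x\mapsto x^{q^i}$, $0\leq i<m$. As $m$ tends to infinity, $\Cc$ corrects almost all errors of rank up to $(1-\sqrt{k/m}-o(1))m$, uniformly in $q$ and in the set of exponents. For random errors, all these codes thus have the same threshold as MRD codes, up to $o(m)$.
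\end{example}

\begin{example}
The condition on $\gcd(m,n)$ cannot be dropped. Let $p$ be a prime divisor of $\gcd(m,n)$. Embed $\FF_{q^p}$ in both factors of $\LL[X]/(f)=\LL\otimes_\KK\KK[X]/(f)$, and take $\alpha\in\FF_{q^p}\setminus\KK$. The ideal $\Cc$ generated by $\alpha\otimes1-1\otimes\alpha$ has dimension $n-n/p$, since the quotient is the tensor product over $\FF_{q^p}$. Hence $\tGV\geq n/(2p)$.

However, any error $\lambda\otimes u$ of weight one lies in the same coset as $\alpha\lambda\otimes\alpha^{-1}u$, which is a different vector of weight one. So $P_\Cc(t)=1$ for every $t\geq1$.
\end{example}

\end{document}
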